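# A Short Proof of Logarithmic Regret for Joint Pricing, Advertising, and Inventory Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Gurkan, Keskin, and Parker (2026) study a seller who sets prices, advertising expenses, and stock levels for $T$ periods without knowing which of finitely many demand and advertising models is correct. Their main theorem says that a policy that first experiments and then optimizes has regret $O(\log T)$. This note gives a simpler proof.

***Methodology/results:*** The proof rests on two one-period inequalities. The first shows that the square root of the posterior odds of a false model contracts in expectation. The second shows that the optimal values of any two states differ by at most a constant. The argument covers any finite number of hypotheses at once and uses neither a concentration inequality nor an auxiliary policy.

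***Managerial implications:*** Three assumptions of the original analysis turn out to be unnecessary. The guarantee remains valid when customer traffic is thin, when advertising cannot saturate goodwill, and when holding stock is expensive.

**Keywords:** Bayesian learning; dynamic pricing; advertising; inventory; regret

## 1. Introduction

### 1.1. Background and Overview

The joint learning policy of Gurkan et al. (2026), henceforth GKP, experiments for $\tau$ periods, selects a hypothesis, and then acts optimally for that hypothesis. It loses profit in three ways. The experiments are costly, the selection may be wrong, and the experiments may leave goodwill and inventory at unfavorable levels. The first loss is plainly $O(\tau)$, so the work lies in the other two.

To control the selection error, GKP condition on the set of periods in which a purchase decision is observed. They then use a relative entropy bound, Wald's equation, Hoeffding's lemma, and Azuma's inequality. To control the loss from an unfavorable state, they analyze a three-phase policy that drives goodwill to its cap, and they transfer its regret bound to the policy of interest. The case of more than two hypotheses requires a second pass.

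### 1.2. Contributions

We replace each of these arguments with a one-period calculation. Proposition 1 bounds the loss from an unfavorable state by a constant, and Theorem 1 gives exponential learning. The regret bound, Theorem 2, then follows in a few lines. It covers both Theorem 2 (binary hypotheses) and Theorem 3 (finitely many hypotheses) of GKP, for their policies and their experimentation length.

The proof is contained in Appendices A–C and uses no result from GKP. It does not need the following assumptions of theirs:

1. Condition (18) of GKP, which requires the probability of observing a purchase decision to exceed a threshold.
2. The assumption that maximal advertising takes goodwill to its cap in fewer than $\log T$ periods.
3. The assumption that a fully informed seller always stocks at least one unit.

Appendix D compares constants and is not part of the proof. The model, statements, and numbering attributed to GKP are taken from their abstract and electronic companion; their main text was not available to us.

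### 1.3. Related Literature

The model, the policy, and the logarithmic bound are due to GKP, whose learning analysis builds on Harrison et al. (2012). We know of no other proof of their theorem.

Both tools used here have a long history. Bounding testing errors through the square root of a likelihood ratio is the method of Bhattacharyya (1943) and Kailath (1967); see also Hellman and Raviv (1970). Walker (2004) applies it one observation at a time to prove posterior consistency.

Lipschitz bounds for value functions are treated in general by Hinderer (2005). The closest relative of Proposition 1 is the bounded value difference lemma of Agrawal and Jia (2022), who use it in the regret analysis of a lost-sales system. Their lemma concerns a fixed base-stock policy. Proposition 1 concerns the optimal value when demand depends on price and goodwill.

## 2. Problem Formulation

**Hypotheses and decisions.** A hypothesis is a pair $(j,k)\in\{0,\dots,J\}\times\{0,\dots,K\}$. It specifies a nonincreasing purchase probability $\rho_j:[p_{\min},p_{\max}]\to(0,1)$, where $p_{\min}\ge0$, and an advertising response $\lambda_k$ on $[a_{\min},a_{\max}]$. Throughout, $(j,k)$ is the true hypothesis, and $\mathbb P$ and $\mathbb E$ refer to it.

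There are $\bar N$ potential customers. The seller enters period $t$ with inventory $y_{t-1}\in\{0,\dots,\bar N\}$. Based on the observed history $\mathcal F_{t-1}$, she chooses an advertising expense $a_t$, a price $p_t$, and an order-up-to level $Q_t\in\{y_{t-1},\dots,\bar N\}$. Goodwill starts at $g_{k,0}=g_0$ and follows

$$g_{k,t}=\min\{g_{\max},\ \beta g_{k,t-1}+\lambda_k(a_t)\}.\tag{1}$$

Here $\beta\in[0,1)$, $g_0\in[g_{\min},g_{\max}]\subset(0,1)$, and $\lambda_k\ge(1-\beta)g_{\min}$, so goodwill stays in $[g_{\min},g_{\max}]$. The seller can compute (1) under each hypothesis.

**Demand and profit.** Each potential customer arrives independently with probability $g_{k,t}$. The $N_t$ arrivals are served one at a time, and each independently wants one unit with probability $\rho_j(p_t)$. Demand $D_t$ is therefore binomial with parameters $\bar N$ and $\rho_j(p_t)g_{k,t}$. Unmet demand is lost, so $y_t=(Q_t-D_t)^+$.

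With holding cost $h\ge0$, the profit in period $t$ is $p_t\min\{D_t,Q_t\}-a_t-hQ_t$. It lies between

$$\underline r\triangleq-a_{\max}-h\bar N\qquad\text{and}\qquad\bar r\triangleq\bar Np_{\max}-a_{\min}.$$

We write $\Psi\triangleq\bar r-\underline r$.

**Beliefs.** The seller observes $N_t$ and the purchase decisions $S_{t,1},\dots,S_{t,C_t}\in\{0,1\}$ of the $C_t$ customers who find the product in stock. Let $l_m(x,s)=x^s(1-x)^{m-s}$. Starting from strictly positive priors, her beliefs about the demand and advertising models follow Bayes' rule:

$$b_t^{(j')}\propto b_{t-1}^{(j')}\prod_{i=1}^{C_t}l_1\big(\rho_{j'}(p_t),S_{t,i}\big),\qquad \tilde b_t^{(k')}\propto\tilde b_{t-1}^{(k')}\,l_{\bar N}(g_{k',t},N_t).\tag{2}$$

## 3. The Perfect Information Setting

A seller who knows $(j,k)$ has value functions given by $V_{T+1}=0$ and

$$V_t(g,y)=\max_{a,\ p,\ y\le Q\le\bar N}\mathbb E\Big[p\min\{D,Q\}-a-hQ+V_{t+1}\big(G,(Q-D)^+\big)\Big],\tag{3}$$

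where $G=\min\{g_{\max},\beta g+\lambda_k(a)\}$ and $D$ is binomial with parameters $\bar N$ and $\rho_j(p)G$. As in GKP, the maxima are taken to be attained. The regret $\mathsf R^{(j,k)}(\mathbf\Pi)$ of a policy $\mathbf\Pi$ is $V_1(g_0,y_0)$ minus the expected $T$-period profit of $\mathbf\Pi$.

Under any decision, demand is positive with probability at least

$$\theta\triangleq1-\big(1-\rho_j(p_{\max})g_{\min}\big)^{\bar N}>0.$$

Define

$$B\triangleq\frac h\theta,\qquad A\triangleq\frac{\beta\bar N(p_{\max}+B\bar N)}{1-\beta},\qquad\Delta\triangleq A+B\bar N^2.$$

None of these constants depends on $T$.

**Proposition 1.** *For all $t\in\{1,\dots,T+1\}$ and all states $(g,y)$ and $(g',y')$,*

$$V_t(g,y)-V_t(g',y')\le A\,(g-g')^++B\,y'(y'-y)^+\le\Delta.\tag{4}$$

The first term reflects that a goodwill deficit fades geometrically. The second reflects that each surplus unit costs $h$ per period until the stock $y'$ is sold, which takes at most $y'/\theta$ periods on average.

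## 4. Learning Under Discriminative Policies

Let $\boldsymbol\delta=(\delta_g,\delta_\rho,\delta_C)\in(0,1)^3$. Following GKP, a policy is *$(\boldsymbol\delta,t)$-discriminative* if, under every hypothesis and for all $\ell\le t$, $k'\ne k''$, and $j'\ne j''$,

$$|g_{k',\ell}-g_{k'',\ell}|\ge\delta_g,\qquad|\rho_{j'}(p_\ell)-\rho_{j''}(p_\ell)|\ge\delta_\rho,\qquad\mathbb P\{C_\ell\ge1\mid\mathcal F_{\ell-1}\}\ge\delta_C.\tag{5}$$

The last requirement is conditional on the past, which is the form in which GKP's proof uses it. Their experiments are chosen to meet the following sufficient conditions. This observation is theirs (Lemmas 1 and 7 of GKP), and we prove it for completeness.

**Lemma 1.** *Let $g_C=1-(1-\delta_C)^{1/\bar N}$. Suppose that in each period $\ell\le t$ we have $Q_\ell\ge1$, the price satisfies the second condition in (5), and*

$$\lambda_i(a_\ell)-\lambda_{i-1}(a_\ell)\ge\delta_g\quad(1\le i\le K),$$

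$$\max\{(1-\beta)g_C,\ g_C-\beta g_0\}\le\lambda_i(a_\ell)\le(1-\beta)g_{\max}\quad(0\le i\le K).$$

*Then the policy is $(\boldsymbol\delta,t)$-discriminative.*

The priors enter our bounds through

$$M\triangleq\frac12\sum_{j'\ne j}\sqrt{b_0^{(j')}/b_0^{(j)}},\qquad\tilde M\triangleq\frac12\sum_{k'\ne k}\sqrt{\tilde b_0^{(k')}/\tilde b_0^{(k)}}.$$

**Theorem 1.** *Under any $(\boldsymbol\delta,t)$-discriminative policy,*

$$\mathbb E\big[1-b_t^{(j)}\big]\le Me^{-\delta_C\delta_\rho^2t/2}\qquad\text{and}\qquad\mathbb E\big[1-\tilde b_t^{(k)}\big]\le\tilde Me^{-\bar N\delta_g^2t/2}.$$

## 5. Regret of the Joint Learning Policy

Fix $\tau\in\{1,\dots,T\}$ and $\varepsilon\in(0,1/2]$. The joint learning policy $\mathbf\Pi^{\mathsf{JL}}$ proceeds as follows.

- **Experimentation.** Use a $(\boldsymbol\delta,\tau)$-discriminative policy in periods $1,\dots,\tau$.
- **Inference.** Select the index $\hat\jmath$ with $b_\tau^{(\hat\jmath)}>1-\varepsilon$ and the index $\hat k$ with $\tilde b_\tau^{(\hat k)}>1-\varepsilon$. If either index does not exist, choose that index by any rule.
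- **Optimization.** In each period $t>\tau$, take the decision that is optimal in (3) for hypothesis $(\hat\jmath,\hat k)$ at the state $(g_{\hat k,t-1},y_{t-1})$.

Both policies of GKP are of this form. They experiment as in Lemma 1, with $Q_\ell=\max\{1,y_{\ell-1}\}$. Their binary policy selects the most likely hypothesis, which corresponds to $\varepsilon=1/2$. Their general policy uses a threshold $\varepsilon<1/2$.

**Theorem 2.** *Let $\kappa\triangleq\frac12\min\{\delta_C\delta_\rho^2,\ \bar N\delta_g^2\}$. For every hypothesis $(j,k)$, every initial state, and every $\tau\in\{1,\dots,T\}$,*

$$\mathsf R^{(j,k)}(\mathbf\Pi^{\mathsf{JL}})\le\Psi\tau+\Delta+\Psi(T-\tau)\,\frac{M+\tilde M}{\varepsilon}\,e^{-\kappa\tau}.\tag{6}$$

*In particular, if $T\ge2$ and $\tau=\min\{T,\lceil c\log T\rceil\}$ for a constant $c\ge1/\kappa$, then*

$$\mathsf R^{(j,k)}(\mathbf\Pi^{\mathsf{JL}})\le c\,\Psi\log T+\Delta+\Psi\Big(1+\frac{M+\tilde M}{\varepsilon}\Big).\tag{7}$$

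*Hence there is a constant $\mu^{\mathsf{JL}}$ such that $\mathsf R^{(j,k)}(\mathbf\Pi^{\mathsf{JL}})\le\mu^{\mathsf{JL}}\log T$ for all $T\ge2$ and all $(j,k)$.*

**Remark 1.** The value of $c$ used by GKP is at least $16\bar N/\kappa$ (Appendix D.1). Theorem 2 therefore applies to their experimentation length, and also to one that is shorter by a factor of $16\bar N$, up to rounding.

## Appendix A: Proof of Proposition 1

The second inequality in (4) is immediate. We prove the first by backward induction. It holds at $T+1$ because $V_{T+1}=0$. Suppose that it holds at $t+1$.

Let $(a,p,Q)$ be optimal at $(g,y)$ in period $t$. At $(g',y')$, use the feasible decision $(a,p,Q')$ with $Q'=\max\{Q,y'\}$. Write $d=(g-g')^+$ for the goodwill deficit and $u=Q'-Q\ge0$ for the surplus stock. Since $Q\ge y$, and since $Q'=y'$ whenever $u>0$,

$$Q'u\le y'(y'-y)^+.\tag{A.1}$$

By (1), the resulting goodwill levels satisfy $(G-G')^+\le\beta d$. Generate both demands from the same independent uniform variables $U_1,\dots,U_{\bar N}$ on $[0,1]$:

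$$D=\#\{i:U_i\le\rho_j(p)G\},\qquad D'=\#\{i:U_i\le\rho_j(p)G'\}.$$

The demand shortfall $Z=(D-D')^+$ then has $\mathbb E[Z]\le\bar N\beta d$. Let $Y=(Q-D)^+$ and $Y'=(Q'-D')^+$ be the leftover stocks. Then

$$\min\{D,Q\}-\min\{D',Q'\}\le Z,\qquad(Y'-Y)^+\le u+Z,\qquad u\,\mathbb E[Y']\le u\,(Q'-\theta).$$

The first two inequalities hold because $Q'=Q+u\ge Q$ and $D'\ge D-Z$. The third holds because $u>0$ forces $Q'\ge1$, and hence $Y'\le Q'-\mathbb 1_{\{D'\ge1\}}$.

Now (3), the induction hypothesis, and $Y'\le\bar N$ give

$$\begin{aligned}V_t(g,y)-V_t(g',y')&\le p_{\max}\mathbb E[Z]+hu+A\beta d+B\,\mathbb E\big[Y'(u+Z)\big]\\&\le\beta\big[\bar N(p_{\max}+B\bar N)+A\big]\,d+\big[h+B(Q'-\theta)\big]\,u\\&=Ad+BQ'u,\end{aligned}$$

where the equality uses the definitions of $A$ and $B$. By (A.1), the claim holds at $t$. Q.E.D.

## Appendix B: Proofs of the Results in Section 4

**Proof of Lemma 1.** The upper bound on $\lambda_i(a_\ell)$ makes the cap in (1) redundant, so $g_{i,\ell}=\beta g_{i,\ell-1}+\lambda_i(a_\ell)$. All hypotheses start from the same $g_0$, so induction on $\ell$ gives $g_{i,\ell}-g_{i-1,\ell}\ge\delta_g$. The lower bound on $\lambda_i(a_\ell)$ gives $g_{i,1}\ge g_C$, and then inductively $g_{i,\ell}\ge\beta g_C+(1-\beta)g_C=g_C$. Since $Q_\ell\ge1$,

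$$\mathbb P\{C_\ell\ge1\mid\mathcal F_{\ell-1}\}=1-(1-g_{k,\ell})^{\bar N}\ge\delta_C.\qquad\text{Q.E.D.}$$

**Proof of Theorem 1.** Let $x,x'\in(0,1)$, and let $S$ be a Bernoulli variable with mean $x$. By the Cauchy–Schwarz inequality,

$$\begin{aligned}\mathbb E\sqrt{\frac{l_1(x',S)}{l_1(x,S)}}&=\sqrt x\sqrt{x'}+\sqrt{1-x'}\sqrt{1-x}\\&\le\sqrt{(1+x-x')(1+x'-x)}\ \le\ 1-\tfrac12(x-x')^2.\end{aligned}\tag{B.1}$$

We apply this bound to each belief in turn.

**Step 1: The demand model.** Fix $j'\ne j$ and let $X_\ell=\big(b_\ell^{(j')}/b_\ell^{(j)}\big)^{1/2}$. Condition on $\mathcal F_{\ell-1}$ and $N_\ell$, and update the belief one customer at a time.

Whether a customer finds stock is determined before that customer decides. A customer who finds no stock leaves $X$ unchanged. A customer who finds stock multiplies $X$ by a factor whose conditional mean is at most $1-\delta_\rho^2/2$, by (2), (5), and (B.1). Thus no customer increases $X$ in conditional expectation. The first customer contracts it on the event $\{C_\ell\ge1\}=\{N_\ell\ge1,\,Q_\ell\ge1\}$, so

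$$\mathbb E[X_\ell\mid\mathcal F_{\ell-1},N_\ell]\le\big(1-\tfrac12\delta_\rho^2\,\mathbb 1_{\{C_\ell\ge1\}}\big)X_{\ell-1}.$$

Averaging over $N_\ell$ and using (5) gives $\mathbb E[X_\ell\mid\mathcal F_{\ell-1}]\le(1-\delta_C\delta_\rho^2/2)X_{\ell-1}$. Hence $\mathbb E[X_t]\le X_0e^{-\delta_C\delta_\rho^2t/2}$. Because $b_t^{(j')}+b_t^{(j)}\le1$,

$$b_t^{(j')}=\sqrt{b_t^{(j')}b_t^{(j)}}\;X_t\le\tfrac12X_t.\tag{B.2}$$

Taking expectations and summing over $j'\ne j$ proves the first bound.

**Step 2: The advertising model.** Fix $k'\ne k$ and let $\tilde X_\ell=\big(\tilde b_\ell^{(k')}/\tilde b_\ell^{(k)}\big)^{1/2}$. Given $\mathcal F_{\ell-1}$, the count $N_\ell$ is a sum of $\bar N$ independent Bernoulli variables with mean $g_{k,\ell}$. By (2), $\tilde X_\ell/\tilde X_{\ell-1}$ is therefore a product of $\bar N$ conditionally independent factors of the form in (B.1), with $x=g_{k,\ell}$ and $x'=g_{k',\ell}$. By (5),

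$$\mathbb E[\tilde X_\ell\mid\mathcal F_{\ell-1}]\le(1-\delta_g^2/2)^{\bar N}\tilde X_{\ell-1},$$

so $\mathbb E[\tilde X_t]\le\tilde X_0e^{-\bar N\delta_g^2t/2}$. As in (B.2), $\tilde b_t^{(k')}\le\tilde X_t/2$. Taking expectations and summing over $k'\ne k$ proves the second bound. Q.E.D.

## Appendix C: Proof of Theorem 2

Let $\mathcal E$ be the event that $(\hat\jmath,\hat k)\ne(j,k)$. On this event, $1-b_\tau^{(j)}\ge\varepsilon$ or $1-\tilde b_\tau^{(k)}\ge\varepsilon$. Markov's inequality and Theorem 1 give

$$\mathbb P\{\mathcal E\}\le\frac{M+\tilde M}{\varepsilon}\,e^{-\kappa\tau}.\tag{C.1}$$

Let $W=V_{\tau+1}(g_{k,\tau},y_\tau)$ be the optimal value of the state in which experimentation leaves the seller. Applying (3) $\tau$ times and then Proposition 1, we get

$$V_1(g_0,y_0)\le\tau\bar r+\sup_{g,y}V_{\tau+1}(g,y)\le\tau\bar r+\Delta+\mathbb E[W].\tag{C.2}$$

The policy earns at least $\tau\underline r$ while experimenting. Given $\mathcal F_\tau$, its expected profit thereafter equals $W$ outside $\mathcal E$. On $\mathcal E$, that profit is at least $(T-\tau)\underline r\ge W-\Psi(T-\tau)$, because $W\le(T-\tau)\bar r$. The total expected profit is thus at least

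$$\tau\underline r+\mathbb E[W]-\Psi(T-\tau)\,\mathbb P\{\mathcal E\}.\tag{C.3}$$

Subtracting (C.3) from (C.2) and using (C.1) proves (6).

For the stated choice of $\tau$, we have $\tau\le c\log T+1$ and $(T-\tau)e^{-\kappa\tau}\le1$, which gives (7). The final claim follows because $\log T\ge\log2$ and there are finitely many hypotheses. Q.E.D.

## Appendix D: Comparison with the Original Constants

### D.1. Learning Rates and Experimentation Length

GKP take $c=1/\min\{\xi,\tilde\xi\}$, where

$$\xi=-\log(1-\delta_C+e^{-z}),\qquad z=\frac{\delta_\rho^4}{2\bar N^2\gamma},\qquad\tilde\xi=\min\Big\{\bar N\delta_g^2,\ \frac{\delta_g^4}{2\tilde\gamma}\Big\}.$$

Their condition (18) ensures $\xi>0$. The numbers $\sqrt\gamma$ and $\sqrt{\tilde\gamma}$ bound the differences in log-odds between the competing purchase probabilities and between the competing goodwill levels, respectively.

The log-odds function has derivative at least $4$, so $\gamma\ge16\delta_\rho^2$ and $\tilde\gamma\ge16\delta_g^2$. By convexity, $1-\delta_C+e^{-z}\ge1-\delta_C+\delta_Ce^{-z}\ge e^{-\delta_Cz}$. Therefore

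$$\xi\le\frac{\delta_C\delta_\rho^2}{32\bar N^2}\qquad\text{and}\qquad\tilde\xi\le\frac{\delta_g^2}{32}.$$

The exponents in Theorem 1 are thus at least $16\bar N^2\xi$ and $16\bar N\tilde\xi$. This proves Remark 1.

### D.2. The Regret Constant

Suppose, as GKP do, that $y_\tau\le1$, that $n<\log T$ periods of maximal advertising take goodwill to $g_{\max}$, and that it is always optimal to stock at least one unit. The last assumption gives $V_t(g,1)=V_t(g,0)$ directly from (3).

Under these assumptions, their idea of saturating goodwill allows $\Delta$ to be replaced by $\Psi n$. Let $m=\min\{n,T-\tau\}$ and $v=V_{\tau+m+1}(g_{\max},0)$. By (4), $v$ is the largest value of $V_{\tau+m+1}$, so $\sup V_{\tau+1}\le m\bar r+v$. Advertising maximally and ordering nothing for $m$ periods shows that $W\ge m\underline r+v$. Hence (C.2) holds with $\Psi n$ in place of $\Delta$.

In the binary case, let $\mu$ be the larger of $2$ and the prior odds against the true demand model. Define $\tilde\mu$ likewise for advertising. Then $2M\le\mu$ and $2\tilde M\le\tilde\mu$. For $\varepsilon=1/2$ and $\log T\ge1$, (7) yields

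$$\begin{aligned}\mathsf R^{(j,k)}(\mathbf\Pi^{\mathsf{JL}})&\le\Psi\Big(\frac{\log T}{\min\{\xi,\tilde\xi\}}+n+1+\mu+\tilde\mu\Big)\\&\le3\Psi\max\Big\{\frac1\xi,\ \frac1{\tilde\xi},\ 8\max\{\mu,\tilde\mu\}\Big\}\log T.\end{aligned}$$

This is the constant in equation (C.7) of GKP, subject to two adjustments.

First, GKP bound the one-period loss by $\bar Np_{\max}$, whereas $\Psi$ also includes costs. In the model of Section 2, costs cannot be omitted. If prices and $h$ are scaled toward zero with purchase probabilities held fixed, then $\bar Np_{\max}\to0$, yet each experiment still costs $a_\ell-a_{\min}$.

Second, prior odds must be measured against the true hypothesis. For fixed $t$ and fixed experiments, $\mathbb E[1-b_t^{(j)}]\to1$ as $b_0^{(j)}\to0$. No constant that stays bounded in this limit can therefore replace $M$ in Theorem 1.

The same two adjustments apply to the constant in equation (D.8) of GKP for general $J$ and $K$. In that case, (7) supplies the explicit bound.
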